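# Exact efficiency bounds in a class of network models under one-round local edge privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Wei, Lei and Guo estimate the vertex parameters of a binary network model with a general link from a noisy degree sequence. We determine how much can be gained by replacing their release with any other one-round local mechanism. The link is known, smooth and increasing, and the parameters lie in a fixed compact interval. Each of the $n$ vertices sends one $\epsilon$-differentially private message about its adjacency list, where $\epsilon$ is bounded and $n\epsilon/\log n\to\infty$. We find the local asymptotic minimax risk for a vertex parameter, including its constant. Degrees with discrete Laplace noise attain it when $\epsilon\to0$ or the link is logit. For fixed $\epsilon$, heterogeneous parameters and the log or complementary log-log link, no estimator based on degrees attains it. Randomized response together with two noisy counts per vertex does. In the same cases a second round of messages is strictly better than every one-round mechanism, and it attains the non-private Cramér–Rao bound.

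## 1 Introduction

The edges of a social network often record relationships that their owners do not want to disclose. A common remedy is for each vertex to add noise to its degree before reporting it. With suitable noise this gives differential privacy (Dwork et al., 2006), and it needs neither a trusted curator nor a second contact with the respondents. Many other reports have the same advantages, so one would like to know whether the degree is the right thing to report.

In the $\beta$-model, which has the logit link, the degree sequence is sufficient. Chatterjee, Diaconis and Sly (2011) proved consistency of the maximum likelihood estimator, and Yan and Xu (2013) proved its asymptotic normality. Karwa and Slavković (2016) showed that moderate discrete Laplace noise leaves the limit law unchanged. Yan, Qin and Wang (2016) studied moment estimators beyond the $\beta$-model. Luo, Wei, Lei and Guo (2021) combined general links with sub-Gamma noise. Their class includes the log and complementary log-log links, for which degrees are not sufficient. The efficient statistic is then a weighted degree, but its weights depend on the parameters of the other vertices, which the reporting vertex does not know.

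Later work has considered other releases and lower bounds. Chang et al. (2024) obtained limit laws in the $\beta$-model under randomized response. Mandal and Nandy (2026) studied private minimax rates for the logit link, up to constants and logarithmic factors. Ye et al. (2022) collect both a randomized adjacency list and a noisy degree in order to estimate graph metrics. Chen and Peng (2026) showed that interaction improves worst-case rates for private subgraph counting. Outside networks, Chakraborty, Auddy and Cai (2025) found interactive and non-interactive rates for the correlation of two separately held variables, and Steinberger (2024) developed an efficiency theory for locally private i.i.d. data. To our knowledge, the optimal one-round variance has not been determined for a network model with a non-logit link.

In this paper we show that, for bounded parameters and bounded $\epsilon\gg(\log n)/n$, this variance is

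$$
\frac{1}{nI_\epsilon}+\frac{2}{(n\epsilon b)^2}
$$

up to a factor $1+o(1)$. Here $b$ is the mean slope of the link, and $I_\epsilon$ is given explicitly in (2.3). The lower bound allows messages of any form and length. The two ends of the family $I_\epsilon$ also have a meaning. The information in the degree sequence is $nI_0$, and for most vertices no fixed list of $o(n^2/\log n)$ edge counts with polynomially bounded integer weights contains more. The information in the whole graph is $nI_\infty$, and two rounds recover it when $n\epsilon^2\to\infty$. For fixed $\epsilon$ and heterogeneous parameters, the log and complementary log-log links give $I_0<I_\epsilon<I_\infty$.

The paper is arranged as follows. Section 2 describes the models and mechanisms and states an information inequality. Section 3 contains the main results, Section 4 an example, and Section 5 a discussion. The proofs are in the Appendix.

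**Notation.** We put $N=n-1$. The symbol $\|\cdot\|_q$ denotes the $\ell_q$ norm of a vector or the $L^q$ norm of a real random variable, and $\mathcal W_1$ is the Wasserstein distance. Constants $C$ do not depend on $n$ and may change from line to line.

## 2 Null models and local release mechanisms

### 2.1 The models

The graph has independent edge indicators $a_{ij}=a_{ji}$ with

$$
\mathrm P(a_{ij}=1)=p_{ij}=f(\alpha_i+\alpha_j),\qquad \alpha\in J^n,
$$

where $J$ is a fixed compact interval. We write $a_i=(a_{ij})_{j\ne i}$ and $d_i=\sum_{j\ne i}a_{ij}$. The empirical distribution of $(\alpha_j)_{j\ne i}$ is denoted by $\nu_i$.

**Assumption 2.1.** There is a compact interval $J'$ containing $J$ in its interior such that, on $J'+J'$, the known function $f$ is $C^3$, $0<f<1$ and $f'>0$.

This assumption is in force throughout. The score of an edge is $w(\alpha_i+\alpha_j)(a_{ij}-p_{ij})$, where $w=f'/\{f(1-f)\}$. The three models of Luo et al. (2021) are as follows.

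| Model | $f(t)$ | $w(t)$ |
|---|---|---|
| $M_{\log}$, with $J\subset(-\infty,0)$ | $e^t$ | $1/(1-e^t)$ |
| $M_{\rm logit}$ | $e^t/(1+e^t)$ | $1$ |
| $M_{\rm cloglog}$ | $1-\exp(-e^t)$ | $e^t/\{1-\exp(-e^t)\}$ |

In the first and third models $w$ is strictly increasing.

### 2.2 Local mechanisms

**Definition 2.1 (One-round local mechanism).** A Markov kernel $K$ from $\{0,1\}^N$ to a standard Borel space is *$(\epsilon,\delta)$-private* if $K(\cdot\mid x)\le e^\epsilon K(\cdot\mid x')+\delta$ whenever $x$ and $x'$ differ in one coordinate. A *one-round $(\epsilon,\delta)$-local mechanism* releases $Z_i\sim K_i(\cdot\mid a_i)$, $i=1,\dots,n$, independently given the graph, where each $K_i$ is $(\epsilon,\delta)$-private. The kernels may depend on public randomness that is independent of the graph. We omit $\delta$ when it is zero.

This is edge local differential privacy in the sense of Qin et al. (2017). The budget is per vertex. Since an edge has two endpoints, the full output of an $\epsilon$-local mechanism is $2\epsilon$-edge differentially private.

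**Example 2.1 (Noisy degrees).** Let $\mathrm{DL}(\epsilon)$ be the law on $\mathbb Z$ with mass proportional to $e^{-\epsilon|k|}$. It is sub-Gamma, and its variance is $1/\{2\sinh^2(\epsilon/2)\}=2\epsilon^{-2}+O(1)$. Releasing $\tilde d_i=d_i+e_i$ with independent $e_i\sim \mathrm{DL}(\epsilon)$ is a one-round $\epsilon$-local mechanism.

**Example 2.2 (Randomized response).** The channel $\mathrm{RR}_\epsilon$ flips a bit with probability $1/(1+e^\epsilon)$. The channel $\mathrm{RR}_{\epsilon,\delta}$ outputs the true bit together with a flag with probability $\delta$, and otherwise applies $\mathrm{RR}_\epsilon$.

**Lemma 2.1 (Kairouz, Oh and Viswanath, 2015).** *Every $(\epsilon,\delta)$-private kernel on $\{0,1\}$ equals $\mathrm{RR}_{\epsilon,\delta}$ followed by a Markov kernel.*

The lemma concerns a single bit. A private message about a whole adjacency list, such as a noisy degree, need not be obtainable from the randomized list. This is the main difficulty in the lower bound.

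### 2.3 The information function

Fix $\theta\in J'$ and a probability measure $\nu$ on $J'$. Let $Y\sim\nu$, and abbreviate $p=f(\theta+Y)$, $q=1-p$ and $w=w(\theta+Y)$. Given $Y$, let $X\sim\mathrm{Bernoulli}(p)$. Let $U$ and $V$ be two conditionally independent $\mathrm{RR}_\epsilon$ responses to $X$, one for each endpoint of the edge. Then $\pi=\mathrm P(X=1\mid Y,U,V)$ satisfies

$$
\operatorname{logit}\pi=\operatorname{logit}p+2\epsilon(U+V-1). \tag{2.1}
$$

Put $b=\mathrm E f'(\theta+Y)=\mathrm E[wpq]$, $\sigma^2=\mathrm E[pq]$ and $\bar c=b/\sigma^2$. For $u\in\{0,1\}$ define

$$
\omega_u=\frac{pq}{2+2\cosh\epsilon}\left(1+\frac1{pe^{(2u-1)\epsilon}+qe^{-(2u-1)\epsilon}}\right),\qquad c_u=\frac{\mathrm E[w\omega_u]}{\mathrm E\omega_u}, \tag{2.2}
$$

and set

$$
I_\infty=\mathrm E[w^2pq],\qquad L_\epsilon=\sum_{u=0}^1\mathrm E[(w-c_u)^2\omega_u],\qquad I_\epsilon=I_\infty-L_\epsilon . \tag{2.3}
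$$

For bounded $\epsilon\ge0$, all integrands have bounded derivatives and all denominators are bounded away from zero. Hence $b,\sigma^2,c_u,I_\epsilon$ and $I_\infty$ are Lipschitz in $(\epsilon,\theta,\nu)$, with the metric $\mathcal W_1$ for $\nu$.

**Proposition 2.1 (Properties of $I_\epsilon$).**

*(a) $L_\epsilon$ is the minimum of $\mathrm E[(w-c(U))^2\pi(1-\pi)]$ over functions $c$ on $\{0,1\}$.*

*(b) The variable $\psi=w(\pi-p)+c_U(X-\pi)$ satisfies $\mathrm E\psi^2=\mathrm E[\psi\, w(X-p)]=I_\epsilon$.*

*(c) We have $b^2/\sigma^2=I_0\le I_\epsilon\le I_\infty$. If $w$ is almost surely constant, the three are equal. Otherwise both inequalities are strict for $0<\epsilon<\infty$.*

Part (b) describes a projection of the score onto sums of a function of $(X,U)$ and a function of $(Y,U,V)$. Such projections are familiar from multiterminal estimation; see Han and Amari (1998). The next result shows that no private message about many bits can improve on this projection.

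**Proposition 2.2 (Information inequality).** *Let $(Y_j,X_j)$, $j=1,\dots,N$, be independent copies of $(Y,X)$, with corresponding $p_j$ and $w_j$. Let $V_j$ be independent $\mathrm{RR}_{\epsilon,\delta}$ responses to the $X_j$, and put $W_j=(Y_j,V_j)$ and $W=(W_j)_j$. Let $Z$ be drawn from an $(\epsilon,\delta)$-private kernel applied to $\mathbf X=(X_j)_j$, independently of $W$ given $\mathbf X$. Then the score $S=\sum_jw_j(X_j-p_j)$ satisfies*

$$
\|\mathrm E(S\mid Z,W)\|_2^2\le N\{I_\infty-(1-\delta)^2L_\epsilon\}.
$$

*In particular, when $\delta=0$ the Fisher information about $\theta$ in $(Z,W)$ is at most $NI_\epsilon$.*

## 3 Lower bounds and efficient estimation

Fix $\theta_0$ in the interior of $J$ and a probability measure $\nu$ on $J$. For $\eta>0$ let

$$
\Theta_{n,i}(\eta)=\{\alpha\in J^n:\ |\alpha_i-\theta_0|\le\eta,\ \mathcal W_1(\nu_i,\nu)\le\eta\}.
$$

Given a sequence of releases, vertices $i=i_n$ and scales $s_n$, put

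$$
R_n(M,\eta)=\inf_{\tilde\alpha_i}\ \sup_{\alpha\in\Theta_{n,i}(\eta)}\mathrm E_\alpha\min\{M,\ s_n^{-2}(\tilde\alpha_i-\alpha_i)^2\}.
$$

The infimum is over all estimators based on the release.

**Definition 3.1.** We call $s_n^2$ a *lower bound* if $\lim_{M\to\infty}\liminf_nR_n(M,\eta)\ge1$ for every $\eta>0$. The releases *attain* $s_n^2$ if $\lim_{\eta\to0}\limsup_nR_n(M,\eta)\le1$ for every $M$. If both hold, $s_n^2$ is their *local asymptotic minimax risk*.

From now on $\epsilon=\epsilon_n>0$ is a bounded sequence. Quantities written without arguments in the theorems are evaluated at $(\theta_0,\nu)$. Define

$$
r_n^2=\frac1{NI_\epsilon}+\frac2{(N\epsilon b)^2}.
$$

**Theorem 3.1 (Lower bound).**

*(a) If $n\epsilon\to\infty$, then $r_n^2$ is a lower bound for every sequence of one-round $\epsilon$-local mechanisms.*

*(b) If $\delta_n\to0$, then $1/(NI_\epsilon)$ is a lower bound for every sequence of one-round $(\epsilon,\delta_n)$-local mechanisms.*

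The mechanisms may be designed with knowledge of $f,\theta_0,\nu$ and the target vertex. Part (b) covers noise that gives only approximate privacy, such as Gaussian noise or the two-sided Hermite noise of Luo et al. (2021).

We now turn to attainment. Given noisy degrees $\tilde d$, the moment estimator $\hat\alpha$ of Luo et al. (2021) solves

$$
\tilde d_i=\sum_{j\ne i}f(\hat\alpha_i+\hat\alpha_j),\qquad i=1,\dots,n. \tag{3.1}
$$

We take the solution in $(J')^n$, and a fixed point of $J^n$ if there is none.

For $\epsilon>n^{-1/4}$, put $\epsilon'=\epsilon-n^{-1/4}$. In the **split-degree mechanism**, vertex $i$ releases independent $\mathrm{RR}_{\epsilon'}$ responses $U_{ij}$ to its bits $a_{ij}$, together with the two counts

$$
\tilde d_{iu}=\sum_{j:\,U_{ij}=u}a_{ij}+e_{iu},\qquad u=0,1,
$$

where the $e_{iu}$ are independent $\mathrm{DL}(n^{-1/4})$ variables. Thus the vertex says roughly how many of its reported edges, and how many of its reported non-edges, are true edges. The mechanism does not depend on the link.

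Compute $\hat\alpha$ from $\tilde d_i=\tilde d_{i0}+\tilde d_{i1}$. Let $\hat p_{ij}$ and $\hat w_{ij}$ be $f$ and $w$ at $\hat\alpha_i+\hat\alpha_j$. Let $\hat\pi_{ij}$ be given by (2.1) with $(\hat p_{ij},\epsilon',U_{ij},U_{ji})$ in place of $(p,\epsilon,U,V)$. Let $\hat c_{iu}$ and $\hat I_i$ be $c_u$ and $I_{\epsilon'}$ at level $\epsilon'$, evaluated at $\hat\alpha_i$ and the empirical distribution of $(\hat\alpha_j)_{j\neq i}$. Define

$$
\check\alpha_i=\hat\alpha_i+\frac1{N\hat I_i}\Bigg[\sum_{j\ne i}\hat w_{ij}(\hat\pi_{ij}-\hat p_{ij})+\sum_{u=0}^1\hat c_{iu}\Big(\tilde d_{iu}-\sum_{j:\,U_{ij}=u}\hat\pi_{ij}\Big)\Bigg]. \tag{3.2}
$$

**Theorem 3.2 (Attainment).** *Let $\alpha\in J^n$ be any sequence of parameter vectors.*

*(a) Suppose $n\epsilon/\log n\to\infty$ and the release is that of Example 2.1. Then*

$$
\hat\alpha_i-\alpha_i=\frac{\tilde d_i-\mathrm Ed_i}{Nb(\alpha_i,\nu_i)}+o_p\Big(\frac1{\sqrt n}+\frac1{n\epsilon}\Big).
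$$

*The leading term is centered, and its variance is*

$$
(1+o(1))\left[\frac1{NI_0(\alpha_i,\nu_i)}+\frac2{\{N\epsilon b(\alpha_i,\nu_i)\}^2}\right].
$$

*(b) Suppose $\epsilon>n^{-1/4}$. The split-degree mechanism is $\epsilon$-local, and for every fixed $k$,*

$$
\Big(\sqrt{NI_\epsilon(\alpha_i,\nu_i)}\,(\check\alpha_i-\alpha_i)\Big)_{i\le k}\ \xrightarrow{d}\ \mathcal N(0,\mathbf I_k).
$$

*Consequently $r_n^2$ is attained whenever $n\epsilon/\log n\to\infty$, by using (a) if $\epsilon\le n^{-1/4}$ and (b) otherwise.*

The next theorem involves no privacy constraint. It shows what can be achieved by changing the noise law, the estimator, or the linear statistics to which noise is added.

**Theorem 3.3 (Linear summaries).** *Let $\Phi$ be a deterministic matrix with $o(n^2/\log n)$ rows and $\binom n2$ columns, whose entries are integers bounded by a fixed power of $n$. Suppose the release is $\Phi a$, where $a=(a_{ij})_{i<j}$, or any randomized function of $\Phi a$. Then there are sets of $o(n)$ vertices such that $1/(NI_0)$ is a lower bound along every sequence of vertices outside them. For the degree sequence no vertex needs to be excluded.*

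**Theorem 3.4 (Two rounds).** *Suppose $n\epsilon^2\to\infty$. There is a protocol in which each vertex sends two $(\epsilon/2)$-private messages, the second depending on the public first round, and an estimator $\alpha^\dagger$ such that, for every sequence $\alpha\in J^n$ and fixed $k$,*

$$
\Big(\sqrt{NI_\infty(\alpha_i,\nu_i)}\,(\alpha_i^\dagger-\alpha_i)\Big)_{i\le k}\ \xrightarrow{d}\ \mathcal N(0,\mathbf I_k).
$$

*The protocol attains $1/(NI_\infty)$, which is a lower bound even if the whole graph is released.*

Together with Proposition 2.1(c), these theorems give the following comparison.

**Corollary 3.1.** *Let $n\epsilon/\log n\to\infty$. If $\epsilon\to0$, or if the link is logit, then discrete Laplace degrees with the estimator (3.1) attain the optimal one-round risk $r_n^2$. If $\epsilon$ is fixed, $\nu$ is not a point mass, and the model is $M_{\log}$ or $M_{\rm cloglog}$, then*

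$$
\frac1{NI_0}>\frac1{NI_\epsilon}>\frac1{NI_\infty}.
$$

*These are the local asymptotic minimax risks of the best degree release, the best one-round mechanism and the best two-round protocol, respectively.*

**Remark 3.1.** Theorem 3.2(a) differs from two statements in the literature, neither of which we use. Theorem 3.2 of Luo et al. (2021) gives the variance $1/(Nb)$. This agrees with ours when $\sigma^2=b$, as for the logit link, and $n\epsilon^2\to\infty$. In general one needs the usual sandwich form $\sigma^2/(Nb^2)$ and the noise term. Theorem 2.1 of Mandal and Nandy (2026) states a local lower bound of order $1/(n\epsilon^2)$ for graphs. This matches our order for fixed $\epsilon$, but as $\epsilon\to0$ it exceeds the variance in Theorem 3.2(a).

## 4 Numerical illustration

Consider $M_{\log}$. For $0<s<1/2$, take $\theta_0=\frac12\log(1-s)$ and let $\nu$ be uniform on $\{\theta_0,\,-\log2-\theta_0\}$. Then $p$ equals $1-s$ or $1/2$ with equal probability. The table evaluates (2.3); it is not a simulation.

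| $s$ | Degrees, $I_0$ | One round, $e^\epsilon=3$ | One round, $e^\epsilon=9$ | Two rounds, $I_\infty$ |
|---|---|---|---|---|
| 0.1 | 2.9 | 3.5 | 4.5 | 5 |
| 0.01 | 4.3 | 7.7 | 23.9 | 50 |

Neither gap in Corollary 3.1 is bounded by a universal constant. In this example $I_0\le9/2$ and $I_\infty=1/(2s)$. For fixed $s$ we have $\omega_u\to0$ as $\epsilon\to\infty$, so $I_\epsilon\to I_\infty$. Hence $I_\epsilon/I_0$ is unbounded over $(s,\epsilon)$.

Next fix $\epsilon$. Since $w=1/q$, we have $|w(\pi-p)|\le e^{2\epsilon}$. Also $w\omega_u\le wpq\le1$ and $\mathrm E\omega_u\ge1/\{16(1+\cosh\epsilon)\}$, so $c_u$ is bounded uniformly in $s$. By Proposition 2.1(b), so is $I_\epsilon$. Thus $I_\infty/I_\epsilon\to\infty$ as $s\to0$, at every fixed privacy level.

## 5 Summary and discussion

For dense network models with a known link, we have found the exact limit of one-round local inference on a vertex parameter. When $\epsilon\to0$ and $n\epsilon/\log n\to\infty$, the discrete Laplace case of the procedure of Luo et al. (2021) cannot be improved in one round, even in its constant. For fixed $\epsilon$ its variance can be reduced by exactly the factor $I_\epsilon/I_0$ in one round and $I_\infty/I_0$ in two.

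The parameter interval is fixed in all our results, so sparse graphs and a growing parameter range are not covered. We also impose the budget on each vertex, and do not optimize over unequal divisions of an edge's budget between its endpoints. Finally, the split-degree mechanism sends about $n$ bits per vertex. Theorem 3.3 excludes much shorter linear messages when $I_\epsilon>I_0$, but we do not know whether nonlinear messages of $o(n)$ bits can improve on degrees at most vertices.

## 6 Appendix

### 6.1 Proofs in Section 2

#### 6.1.1 Proof of Proposition 2.1

For fixed $(u,v)$, write $k_x=\mathrm P(U=u,V=v\mid X=x)$. Then

$$
\mathrm E[\pi(1-\pi)1\{U=u,V=v\}\mid Y]=\frac{pq\,k_0k_1}{pk_1+qk_0}.
$$

Put $g=1/(2+2\cosh\epsilon)$. If $u\ne v$, then $k_0=k_1=g$. If $u=v$, then $k_1=ge^{(2u-1)\epsilon}$ and $k_0=ge^{-(2u-1)\epsilon}$. Summing over $v$ gives

$$
\omega_u=\mathrm E[\pi(1-\pi)1\{U=u\}\mid Y].
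$$

Part (a) follows by weighted least squares.

For (b), note that $\psi=w(X-p)-T$ with $T=(w-c_U)(X-\pi)$. By the definition of $c_u$,

$$
\mathrm E[Tw(X-p)]=\mathrm E[(w-c_U)w\pi(1-\pi)]=\mathrm ET^2=L_\epsilon .
$$

Both identities in (b) follow.

At $\epsilon=0$ we have $\omega_u=pq/2$ and $c_u=\bar c$, so $I_0=b^2/\sigma^2$. For $\epsilon>0$,

$$
\omega_0+\omega_1=pq-\mathrm E[(\pi-p)^2\mid Y]<pq .
$$

Therefore $0\le L_\epsilon\le\mathrm E[(w-\bar c)^2(\omega_0+\omega_1)]\le L_0$. If $w$ is constant, then $L_0=0$. Otherwise the last inequality is strict, and so is the first because $\omega_u>0$. ∎

#### 6.1.2 Proof of Proposition 2.2

We construct a part of the score that is invisible from $(Z,W)$. To use privacy one bit at a time, we condition on the other bits, as in McGregor et al. (2010).

Let $\mathcal G_j=\sigma(Z,\mathbf X_{-j})$ and $\pi_j=\mathrm P(X_j=1\mid\mathcal G_j,W)$. By Bayes' formula, $\pi_j$ depends on $W$ only through $W_j$. Define

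$$
\gamma_j=\frac{\mathrm E[w_j\pi_j(1-\pi_j)\mid\mathcal G_j]}{\mathrm E[\pi_j(1-\pi_j)\mid\mathcal G_j]},\qquad T_j=(w_j-\gamma_j)(X_j-\pi_j),\qquad T=\sum_jT_j, \tag{6.1}
$$

with $\gamma_j=0$ if the denominator vanishes. Each $T_j$ is a bounded function of $(Z,\mathbf X,W_j)$.

*Step 1: orthogonality.* The definitions of $\pi_j$ and $\gamma_j$ give

$$
\mathrm E[T_j\mid\mathcal G_j,W]=0,\qquad \mathrm E[T_jX_j\mid\mathcal G_j]=0. \tag{6.2}
$$

Since $X_j$ is binary, these imply $\mathrm E[T_j\mid Z,\mathbf X]=0$. Given $(Z,\mathbf X)$, the variables $W_1,\dots,W_N$ are independent. Hence

$$
\mathrm E[T_j\mid Z,\mathbf X,W_{-j}]=0. \tag{6.3}
$$

Write $S_j=w_j(X_j-p_j)$. By (6.3), $T_j$ is orthogonal to $T_l$ and $S_l$ for $l\ne j$. Moreover, $S_j-T_j$ is $\gamma_jX_j$ plus a function of $(Z,\mathbf X_{-j},W)$, so it is orthogonal to $T_j$ by (6.2). Thus $\mathrm E[ST]=\mathrm ET^2=\sum_j\mathrm ET_j^2$. Since (6.2) also gives $\mathrm E[T\mid Z,W]=0$,

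$$
\|\mathrm E(S\mid Z,W)\|_2^2\le\|S-T\|_2^2=NI_\infty-\sum_j\mathrm ET_j^2. \tag{6.4}
$$

*Step 2: the size of $T_j$.* Condition on $\mathbf X_{-j}$, which is independent of $(X_j,W_j)$. The channel from $X_j$ to $Z$ is now $(\epsilon,\delta)$-private. By Lemma 2.1 we can realize a Markov chain $W_j\to X_j\to U\to Z$, in which $U$ is an $\mathrm{RR}_{\epsilon,\delta}$ response to $X_j$.

Given $(U,Z,W_j)$, the variable $T_j$ is affine in $X_j$ with slope $w_j-\gamma_j$. Its conditional second moment is at least its conditional variance, so

$$
\mathrm E[T_j^2\mid U,Z,W_j]\ge(w_j-\gamma_j)^2\operatorname{var}(X_j\mid U,W_j).
$$

Given $(U,Z)$, the number $\gamma_j$ is fixed and the law of $W_j$ depends only on $U$. Therefore

$$
\mathrm ET_j^2\ge\mathrm E\Big[\min_{c\in\mathbb R}\mathrm E\{(w_j-c)^2\operatorname{var}(X_j\mid U,W_j)\mid U\}\Big].
$$

The variance vanishes if $U$ or $V_j$ is flagged, and otherwise equals $\pi(1-\pi)$ of (2.1). The two flags are independent of each other and of $(X_j,Y_j)$. By Proposition 2.1(a), the right side is $(1-\delta)^2L_\epsilon$. Substituting in (6.4) completes the proof. ∎

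### 6.2 Proofs in Section 3

#### 6.2.1 Preliminaries

**Reduction to a Bayes risk.** Let $s_n\to0$, fix $H\ge1$, and put $h=Hs_n$. Give $\theta=\alpha_i$ the density

$$
\lambda(\theta)\propto\{1-(\theta-\theta_0)^2/h^2\}^4\quad\text{on }[\theta_0-h,\theta_0+h].
$$

Its score $\ell=\lambda'/\lambda$ satisfies $\|\ell\|_4\le C/h$. Independently, let the other $N$ parameters $Y_j$ be i.i.d. with law $\nu$, and let $X_j$ be the corresponding edges at $i$.

The prior probability of $\Theta_{n,i}(\eta)$ tends to one. Projecting an estimator onto the support of $\lambda$ reduces its loss, and afterwards truncation at $M=4H^2$ has no effect. Hence

$$
R_n(4H^2,\eta)\ge s_n^{-2}\mathrm E\Delta^2-o(1),\qquad \Delta=\mathrm E(\theta\mid\mathcal D)-\theta. \tag{6.5}
$$

Here $\mathcal D$ is any data from which the release can be simulated without knowing $\theta$. Note that $|\Delta|\le2h$.

In our applications the law of $\mathcal D$ given $(\mathbf X,\mathbf Y)$ is free of $\theta$. Integrating the derivative of $\lambda(\theta)\mathrm E_\theta\Delta$ then gives

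$$
\mathrm E[\Delta(S+\ell)]=1. \tag{6.6}
$$

Suppose that $\mathrm E_\theta[\mathrm E_\theta(S\mid\mathcal D)^2]\le(1+o(1))s_n^{-2}$ uniformly on the support of $\lambda$. In (6.6) we may replace $S$ by $\mathrm E_\theta(S\mid\mathcal D)$, which is orthogonal to $\ell$. The Cauchy–Schwarz inequality yields

$$
s_n^{-2}\mathrm E\Delta^2\ge\{1+o(1)+CH^{-2}\}^{-1}. \tag{6.7}
$$

So $s_n^2$ is a lower bound. This is the van Trees argument (Gill and Levit, 1995).

**The moment estimator.** The next lemma uses the diagonally balanced matrices of Yan and Xu (2013).

**Lemma 6.1.** *Let $\tilde d=d+e$. Suppose the $e_j$ are centered, mutually independent and independent of the graph, with variances at most $\upsilon$ and $\|e\|_\infty=o_p(n)$. Put $\Lambda=1+\upsilon/n$, $\zeta=\tilde d-\mathrm Ed$ and $\xi=\hat\alpha-\alpha$. With probability tending to one, (3.1) has a unique solution in $(J')^n$. Moreover, uniformly in $\alpha\in J^n$ and $i$:*

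*(a) $\|\xi\|_2^2=O_p(\Lambda)$ and $\xi_i^2=O_p(\Lambda/n)$.*

*(b) $g^\top\xi=O_p(\Lambda)$ for any random vector $g$ with $\|g\|_\infty\le C$ that is independent of $(e,(a_{jl})_{j,l\ne i})$.*

*(c) $Nb(\alpha_i,\nu_i)\xi_i=\zeta_i+O_p(\Lambda)$.*

*Proof.* Let $B$ be symmetric, with off-diagonal entries in $[\min f',\max f']$ and $B_{jj}=\sum_{l\ne j}B_{jl}$. Then

$$
x^\top Bx=\sum_{j<l}B_{jl}(x_j+x_l)^2\ge(n-2)(\min f')\|x\|_2^2 .
$$

This inequality and the $j$th row of $Bx$ give, in turn,

$$
\|x\|_2\le\frac{C\|Bx\|_2}n,\qquad |x_j|\le\frac{C|(Bx)_j|}n+\frac{C\|x\|_2}{\sqrt n},\qquad\|x\|_\infty\le\frac{C\|Bx\|_\infty}n. \tag{6.8}
$$

Let $F_j(\beta)=\sum_{l\ne j}f(\beta_j+\beta_l)$. On $(J')^n$, the Jacobian of $F$ is such a matrix, and $F(\beta)-F(\beta')=B(\beta-\beta')$ for another such matrix. So $F$ is injective, is open on the interior, and expands $\ell_\infty$ distances by at least $n/C$. By connectedness, its image contains the $\ell_\infty$ ball of radius $n/C'$ about $F(\alpha)$ for some constant $C'$.

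Hoeffding's inequality gives $\|\zeta\|_\infty=o_p(n)$, which proves existence. Since $\mathrm E\zeta_j^2\le n\Lambda$, (6.8) gives (a).

Now let $B$ be the Jacobian at $\alpha$. By Taylor's formula,

$$
B\xi=\zeta-\mathrm{Rem},\qquad|\mathrm{Rem}_j|\le C(n\xi_j^2+\|\xi\|_2^2). \tag{6.9}
$$

Put $y=B^{-1}g$, so that $\|y\|_\infty\le C/n$ and $|y^\top \mathrm{Rem}|\le C\|\xi\|_2^2$. The edges at $i$ contribute at most $2n\|y\|_\infty\le C$ to $|y^\top\zeta|$. Given $g$, the remaining part of $y^\top\zeta$ is centered and has variance at most $\|y\|_\infty^2(n^2+n\upsilon)\le C\Lambda$. This proves (b), because $\Lambda\geq1$.

Part (c) follows from row $i$ of (6.9), using (a) and applying (b) with $g_j=B_{ij}1\{j\ne i\}$. ∎

**Lemma 6.2.** *In Lemma 6.1 suppose $\upsilon=O(n)$. Let the $U_{jl}$ be randomized responses to the edges, with flips independent of the graph and of $e$. Let $\phi(t;x,u,v)$ and its first two $t$-derivatives be continuous and bounded uniformly in $n$. Suppose $\phi(t;X,U,V)$ has mean zero when $X\sim\mathrm{Bernoulli}(f(t))$, for every $t\in J'+J'$. Write $\phi_j(t)=\phi(t;a_{ij},U_{ij},U_{ji})$, $t_j=\alpha_i+\alpha_j$ and $S_j=w(t_j)(a_{ij}-p_{ij})$. Then*

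$$
\sum_{j\ne i}\phi_j(\hat\alpha_i+\hat\alpha_j)=\sum_{j\ne i}\phi_j(t_j)-\xi_i\sum_{j\ne i}\mathrm E[\phi_j(t_j)S_j]+O_p(1).
$$

*In particular, the left side is $O_p(\sqrt n)$.*

*Proof.* By Taylor's formula, the left side equals

$$
\sum_j\phi_j(t_j)+\xi_i\sum_j\phi_j'(t_j)+\sum_j\phi_j'(t_j)\xi_j+O(n\xi_i^2+\|\xi\|_2^2).
$$

The last two terms are $O_p(1)$ by Lemma 6.1(a,b). Differentiating the mean-zero identity gives $\mathrm E\phi'_j(t_j)=-\mathrm E[\phi_j(t_j)S_j]$. Finally, $\sum_j\phi_j'(t_j)$ is within $O_p(\sqrt n)$ of its mean, and $\xi_i=O_p(n^{-1/2})$. ∎

#### 6.2.2 Proof of Theorem 3.1

Use the prior above and fix the public randomness. Let $Z=Z_i$, and introduce $W_j=(Y_j,V_j)$ as in Proposition 2.2.

The subgraph on the other vertices can be simulated from $\mathbf Y$, and it is independent of $\mathbf X$ given the parameters. Given that subgraph, the message of vertex $j$ is a private channel applied to the single bit $X_j$. By Lemma 2.1 it can be simulated from $V_j$. We may therefore take $\mathcal D=(Z,W)$ in (6.5).

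Proposition 2.2, continuity in $\theta$ and (6.7) now prove (b). They also prove (a) when $n\epsilon^2\to\infty$, because then $r_n^2\sim1/(NI_\epsilon)$.

If (a) failed, monotonicity in $M$ and a diagonal argument would give one subsequence along which $\limsup_n R_n(M,\eta)$ stays below a constant less than one for every $M$. Passing to a further subsequence, it remains to treat the case

$$
\delta=0,\qquad n\epsilon\to\infty,\qquad n\epsilon^2=O(1).
$$

Take $s_n=r_n$. Below, constants do not depend on $H$, and $o(1)$ refers to fixed $H$. With $b$ and $\sigma^2$ evaluated at $\theta_0$, put

$$
\kappa=N\epsilon b,\qquad\tau=N\epsilon^2\sigma^2,\qquad D=\kappa\Delta,\qquad G=\epsilon\sum_j(X_j-p_j),\qquad Q=D-G.
$$

Here $p_j=f(\theta+Y_j)$. Since $I_\epsilon\to I_0$, we have $\kappa^2r_n^2=2+\tau+o(1)$. In particular, $H\le\kappa h\le CH$ and $|D|\le CH$. Each moment of $G$ is bounded, and $\mathrm EG^2=\tau+o(1)$. We may assume $\mathrm ED^2\le\kappa^2r_n^2\le C$, since otherwise there is nothing to prove.

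*Step 1: the sampling error.* We show that

$$
\mathrm E[DG]=\tau+O(H^{-1})+o(1). \tag{6.10}
$$

For fixed $\theta$, put

$$
T_j^0=(w_j-\bar c(\theta))(X_j-p_j),\qquad T^0=\sum_jT_j^0 . \tag{6.11}
$$

We compare these with the variables in (6.1). The odds of $\pi_j$ and $p_j$ differ by a factor of at most $e^{2\epsilon}$. The law of $Y_j$ given $\mathcal G_j$ has a density in $[e^{-\epsilon},e^\epsilon]$ with respect to $\nu$. Hence $\gamma_j=\bar c(\theta)+O(\epsilon)$ and $|T_j^0-T_j|\le C\epsilon$.

Also $\mathrm E_\theta T_j^0=\mathrm E_\theta[T_j^0X_j]=0$, so $T_j^0$ satisfies (6.3). The differences $T_j^0-T_j$ are therefore orthogonal. Since $\mathrm E_\theta[\Delta T]=0$,

$$
|\mathrm E[\Delta T^0]|\le C\|\Delta\|_2\,\epsilon\sqrt N=O(N^{-1/2}).
$$

Insert $S=T^0+\bar c(\theta)G/\epsilon$ in (6.6) and multiply by $\tau$. This gives

$$
\tau=\mathrm E\Big[DG\,\frac{\bar c(\theta)}{\bar c(\theta_0)}\Big]+\tau\mathrm E[\Delta T^0]+\tau\mathrm E[\Delta\ell].
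$$

The ratio tends to one uniformly, and $|\mathrm E[\Delta\ell]|\le C/(\kappa h)\le C/H$. This proves (6.10).

*Step 2: the privacy error.* We show that

$$
\mathrm EQ^2\ge2-CH^{-1/2}-o(1). \tag{6.12}
$$

This is an analogue of the mean-square optimality of Laplace noise for a scalar input (Koufogiannis, Han and Pappas, 2015). We use the test function $\varphi(t)=t|t|+2t$. Its derivative is Lipschitz, and

$$
|\varphi(t)|-\varphi'(t)=t^2-2 .
$$

Given $(\theta,W)$, the $X_j$ are independent with means $m_j$, where $\operatorname{logit}m_j=\operatorname{logit}p_j+(2V_j-1)\epsilon$. The $\theta$-derivative of $m_j$ is

$$
m_j'=w_jm_j(1-m_j)=f'(\theta+Y_j)+O(\epsilon),
$$

which is positive. The score of $W$ is $S^W=\sum_jw_j(m_j-p_j)$, and $\|S^W\|_2\le C\epsilon\sqrt N$.

Integrating the derivative of $\lambda(\theta)\mathrm E_\theta\varphi(Q)$ gives

$$
0=\mathrm E[\varphi(Q)\ell]+\mathrm E[\varphi(Q)S^W]+\mathrm E[\varphi'(Q)\partial_\theta Q]+\mathrm E\sum_jm_j'\Gamma_j, \tag{6.13}
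$$

where

$$
\Gamma_j=\mathrm E_\theta[\varphi(Q)\mid W,X_j=1]-\mathrm E_\theta[\varphi(Q)\mid W,X_j=0].
$$

Here $\partial_\theta Q=-\kappa+\epsilon\sum_jf'(\theta+Y_j)$, whose $L^2$ norm is $o(\kappa)$ by the law of large numbers and $h\to0$. For fixed $H$, each moment of $Q$ is bounded. So the second and third terms of (6.13) are $o(\kappa)$.

For the first term, we have $\mathrm E|D|^{8/3}\le CH^{2/3}\mathrm ED^2$. Hölder's inequality then gives

$$
\kappa^{-1}|\mathrm E[\varphi(Q)\ell]|\le\kappa^{-1}\|\varphi(Q)\|_{4/3}\|\ell\|_4\le CH^{-1/2}.
$$

For the last term, fix $(\theta,W,\mathbf X_{-j})$. Let $K_x$ be the law of $Z$ when $X_j=x$, and let $Q_x$ be the corresponding value of $Q$ as a function of $Z$. Then $Q_1=Q_0-\epsilon$. Privacy gives $|K_1-K_0|\le(e^\epsilon-1)K_x$ as measures. For each $x\in\{0,1\}$,

$$
\begin{aligned}
\int\varphi(Q_1)\,dK_1-\int\varphi(Q_0)\,dK_0
&=\int\{\varphi(Q_1)-\varphi(Q_0)\}\,dK_x+\int\varphi(Q_{1-x})\,d(K_1-K_0)\\
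&\le\epsilon\int\{-\varphi'(Q_x)+|\varphi(Q_x)|+C\epsilon(1+Q_x^2)\}\,dK_x .
\end{aligned}
$$

Average over $x\sim\mathrm{Bernoulli}(m_j)$ and over $\mathbf X_{-j}$. We obtain

$$
\Gamma_j\le\epsilon\,\mathrm E_\theta[Q^2-2+C\epsilon(1+Q^2)\mid W].
$$

Since $m_j'>0$ and $\epsilon\sum_jm_j'/\kappa\to1$ in $L^2$, the last term of (6.13) is at most $\kappa\{\mathrm EQ^2-2+o(1)\}$. Dividing (6.13) by $\kappa$ proves (6.12).

*Step 3: conclusion.* By (6.10) and (6.12),

$$
\mathrm ED^2=\mathrm EQ^2+2\mathrm E[DG]-\mathrm EG^2\ge2+\tau-CH^{-1/2}-o(1).
$$

Thus $r_n^{-2}\mathrm E\Delta^2\ge1-CH^{-1/2}-o(1)$. Apply (6.5) and let $H\to\infty$. ∎

#### 6.2.3 Proof of Theorem 3.2

(a) A union bound gives $\|e\|_\infty=O_p(\epsilon^{-1}\log n)=o_p(n)$. Apply Lemma 6.1(c) with $\upsilon=2/\epsilon^2$. The remainder in $\xi_i$ is $O_p(\Lambda/n)$, which is $o_p(\sqrt{\Lambda/n})$ because $\Lambda/n\to0$. The variance formula follows from $\operatorname{var}\tilde d_i=N\sigma^2(\alpha_i,\nu_i)+2\epsilon^{-2}+O(1)$.

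(b) Fix a possible output of vertex $i$ and change one input bit. The probability of the list $(U_{ij})_j$ changes by a factor of at most $e^{\epsilon'}$. With this list fixed, one of the two counts changes by one and the other is unchanged. So the conditional probability of the noisy counts changes by a factor of at most $\exp(n^{-1/4})$. This proves $\epsilon$-privacy.

We have $\tilde d_i=d_i+e_{i0}+e_{i1}$, so Lemmas 6.1 and 6.2 apply with $\upsilon=4\sqrt n$. Use Lemma 6.2 for the three functions

$$
w(\pi-p),\qquad1\{U=0\}(X-\pi),\qquad1\{U=1\}(X-\pi),
$$

where $p=f(t)$, $w=w(t)$ and $\pi$ is given by (2.1) at level $\epsilon'$. Each has mean zero for every $t$.

All three sums are $O_p(\sqrt n)$, and $e_{iu}=o_p(\sqrt n)$. By Lemma 6.1(a) and Lipschitz continuity, $\hat c_{iu}$ and $\hat I_i$ are within $o_p(1)$ of their values at $(\alpha_i,\nu_i)$.

Let $\psi_{ij}$ be the variable $\psi$ of Proposition 2.1 for the edge $ij$, at level $\epsilon'$ and with coefficients $c_u(\alpha_i,\nu_i)$. That proposition, applied with $\nu=\nu_i$, gives

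$$
\sum_j\mathrm E\psi_{ij}^2=\sum_j\mathrm E[\psi_{ij}S_j]=NI_{\epsilon'}(\alpha_i,\nu_i).
$$

Hence the bracket in (3.2) is $\sum_j\psi_{ij}-NI_{\epsilon'}(\alpha_i,\nu_i)\xi_i+o_p(\sqrt n)$, and

$$
\check\alpha_i-\alpha_i=\frac{\sum_{j\ne i}\psi_{ij}}{NI_{\epsilon'}(\alpha_i,\nu_i)}+o_p(n^{-1/2}).
$$

For each $i$ the summands are independent, centered and bounded. After the finitely many terms with $i,j\le k$ are removed, the $k$ sums are independent. The Lindeberg theorem and $I_{\epsilon'}-I_\epsilon\to0$ prove (b).

These expansions hold along every sequence in $J^n$. The loss $t\mapsto\min(M,t^2)$ is bounded and Lipschitz. On $\Theta_{n,i}(\eta)$, the variance of the leading term is $(1+O(\eta)+o(1))r_n^2$ in case (b). The same is true in case (a) when $I_\epsilon-I_0\to0$, in particular when $\epsilon\le n^{-1/4}$. This proves attainment. ∎

#### 6.2.4 Proof of Theorem 3.3

We split off a random set of edges that are independent of the parameters. This is in the spirit of the reduction to independence used by Hadar et al. (2019) for correlation estimation.

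Choose $\rho>0$ with $\rho\le f\le1-\rho$ on $J+J$. Put each pair $jl$ in a random set $\mathcal E$ independently with probability $\rho$. On $\mathcal E$, let $a_{jl}$ be a fair coin. Off $\mathcal E$, let it be Bernoulli with mean $(p_{jl}-\rho/2)/(1-\rho)$. This produces the correct law of the graph.

With $\Phi_{jl}$ denoting the columns of $\Phi$, define

$$
\mathcal O=\Big(\mathcal E,\sum_{jl\in\mathcal E}a_{jl}\Phi_{jl}\Big),\qquad\chi_{jl}=1\{jl\in\mathcal E\}(2a_{jl}-1),\qquad\mu_{jl}=\mathrm E[\chi_{jl}\mid\mathcal O].
$$

The joint law of these variables is free of $\alpha$.

A sign with mean $\mu$ has entropy at most $\log2-\mu^2/2$. The second component of $\mathcal O$ takes at most $\exp\{o(n^2)\}$ values. Subadditivity of entropy, applied to the fair coins given $\mathcal O$, therefore yields $\sum_{j<l}\mathrm E\mu_{jl}^2=o(n^2)$. It follows that

$$
\sum_{j\ne i}\mathrm E\mu_{ij}^2=o(n) \tag{6.14}
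$$

uniformly outside a set of $o(n)$ vertices. For the degree sequence, (6.14) holds at every vertex by symmetry.

Fix a vertex satisfying (6.14), use the prior of Section 6.2.1, and take $\mathcal D=(\Phi a,\mathbf Y)$. Let $\Xi$ be a bounded function of $\mathcal D$. Given $\alpha$, put $\partial_j\Xi=\mathrm E_\alpha[\Xi\mid a_{ij}=1]-\mathrm E_\alpha[\Xi\mid a_{ij}=0]$. Then

$$
\mathrm E_\alpha[\Xi(a_{ij}-p_{ij})]=p_{ij}(1-p_{ij})\,\partial_j\Xi,\qquad\frac\rho2\,\partial_j\Xi=\mathrm E_\alpha[\Xi\chi_{ij}]=\mathrm E_\alpha[\Xi\mu_{ij}].
$$

The last equality uses linearity. Indeed, $\Phi a$ is determined by $\mathcal O$ and the edges outside $\mathcal E$, and given $\mathcal E$ those edges are independent of the fair coins.

With $T^0$ from (6.11), we obtain

$$
\mathrm E_\theta[\Xi T^0]=\frac2\rho\,\mathrm E_\theta\Big[\Xi\sum_jy_j\mu_{ij}\Big],\qquad y_j=(w_j-\bar c(\theta))p_j(1-p_j).
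$$

The $y_j$ are independent, centered, bounded and independent of $\mathcal O$. By (6.14), $\|\sum_jy_j\mu_{ij}\|_2=o(\sqrt n)$. Taking $\Xi=\mathrm E_\theta(T^0\mid\mathcal D)$ shows that $\|\mathrm E_\theta(T^0\mid\mathcal D)\|_2=o(\sqrt n)$, uniformly in $\theta$.

Since $\mathrm E_\theta(S-T^0)^2=NI_0(\theta,\nu)$, we conclude that

$$
\mathrm E_\theta[\mathrm E_\theta(S\mid\mathcal D)^2]\le(1+o(1))NI_0(\theta,\nu).
$$

Now apply (6.7) and (6.5). ∎

#### 6.2.5 Proof of Theorem 3.4

In the first round, release the degrees with $\mathrm{DL}(\epsilon/2)$ noise and publish $\hat\alpha$. In the second round, vertex $i$ releases

$$
Z_i'=\sum_{j\ne i}\hat w_{ij}a_{ij}+e_i',
$$

where $e_i'$ is Laplace with scale $2\max_{J'+J'}w/\epsilon$. Given the public first round, this message is $(\epsilon/2)$-private. Define the usual one-step estimator

$$
\alpha_i^\dagger=\hat\alpha_i+\frac{Z_i'-\sum_j\hat w_{ij}\hat p_{ij}}{\sum_j\hat w_{ij}^2\hat p_{ij}(1-\hat p_{ij})}.
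$$

Because $n\epsilon^2\to\infty$, we have $\upsilon=o(n)$ and $e_i'=o_p(\sqrt n)$. Lemma 6.2 with $\phi=w(t)(x-f(t))$ gives

$$
\alpha_i^\dagger-\alpha_i=\frac{\sum_{j\ne i}w(\alpha_i+\alpha_j)(a_{ij}-p_{ij})}{NI_\infty(\alpha_i,\nu_i)}+o_p(n^{-1/2}).
$$

Normality and attainment follow as in Section 6.2.3. The lower bound for the whole graph follows from (6.7), since $\mathrm E_\theta S^2=NI_\infty(\theta,\nu)$. ∎
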